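# Shrinking iterative methods with non-vanishing errors for infinite families of monotone operators in a Banach space, sharpness and applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shrinking iterative algorithm is constructed for countably many maximal monotone operators with a common zero in a uniformly convex and uniformly smooth Banach space. Each step solves one resolvent inclusion up to a residual, of which only a bound $\rho_n$ is known. Suppose that the resolvent parameters satisfy $\inf_n r_{n,i}>0$ for each $i$. The iterates converge strongly to the nearest common zero provided that, for every $i$ and every $\eta>0$, the series $\sum(1+\rho_n)^{-q}$ over the steps with $\rho_n^2\le\eta r_{n,i}$ diverges. Here $q\ge2$ depends on the smoothness of the space. Thus, for sufficiently large parameters, the errors may stay constant or grow like $n^{1/q}$. In infinite-dimensional Hilbert spaces and in $L^a[0,1]$, $1<a<\infty$, the condition is also necessary for the existence of any deterministic method that always converges, even weakly, to a common zero. For necessity the bounds are assumed positive, and also nondecreasing if $a<2$. Convex minimization problems and variational inequalities are treated as applications.

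**Keywords:** Monotone operators; Shrinking iterative methods; Non-vanishing errors; Necessary and sufficient conditions; Convex minimization problems; Variational inequalities

## 1 Introduction

Let $E$ be a real Banach space with dual $E^*$ and pairing $\langle x,f\rangle$. Strong and weak convergence are written $\to$ and $\rightharpoonup$, and $N=\{1,2,\dots\}$. The normalized duality mapping is
$$Jx=\{f\in E^*:\langle x,f\rangle=\|x\|^2=\|f\|^2\}.$$
It is single-valued when $E$ is smooth, and the Lyapunov functional is then $\varphi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. In a reflexive and strictly convex space, $P_C$ denotes the metric projection onto a non-empty closed convex set $C$.

An operator $A:E\to2^{E^*}$ is monotone if $\langle y-v,g-w\rangle\ge0$ whenever $g\in Ay$ and $w\in Av$. It is maximal monotone if it has no proper monotone extension. Given maximal monotone operators $A_i$, $i\in N$, we seek a point of
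$$Z=\bigcap_{i=1}^\infty A_i^{-1}0 .$$
Two infinite families can be interlaced, so one family is no less general. Since resolvents are seldom computed exactly, it is natural to ask how large their errors may be.

In 1976, Rockafellar [2] studied the following algorithm in a Hilbert space:
$$x_{n+1}=(I+r_nA)^{-1}(x_n+e_n).\tag{1.1}$$
He obtained weak convergence when $A^{-1}0\neq\emptyset$, $\inf r_n>0$ and $\sum\|e_n\|<\infty$. Strong convergence was later enforced by hybrid projections [3, 4] and by shrinking projections [5, 6]. In 2010, Reich and Sabach [7] and Boikanyo and Moroşanu [8] gave strongly convergent algorithms for errors that merely tend to zero.

In 2017, Moroşanu [9] considered
$$x_{n+1}=(I+r_nA)^{-1}\bigl(u_n+\alpha_n(x_n+e_n)\bigr),\qquad r_n\to\infty.\tag{1.2}$$
Here $\{e_n\}$ may be unbounded, but the perturbation $\alpha_ne_n$ that reaches the resolvent is still required to vanish.

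In 2020, Wei et al. [1] treated two infinite families in a uniformly convex and uniformly smooth space. With $U_n$ and $W_n$ built from infinite series of resolvents, and $C_1=Q_1=E$, their algorithm reads
$$\begin{cases}
y_n=J^{-1}[\alpha_nJx_n+(1-\alpha_n)JU_n(x_n+e_n)],\\
C_{n+1}=\{v\in Q_n:\varphi(v,y_n)\le\alpha_n\varphi(v,x_n)+(1-\alpha_n)\varphi(v,x_n+e_n)\},\\
w_n\in C_{n+1},\quad \|w_n-x_1\|^2\le\operatorname{dist}(x_1,C_{n+1})^2+\delta_n,\\
z_n=J^{-1}[\beta_nJx_n+(1-\beta_n)JW_n(w_n+e_n')],\\
Q_{n+1}=\{v\in C_{n+1}:\varphi(v,z_n)\le\beta_n\varphi(v,x_n)+(1-\beta_n)\varphi(v,w_n+e_n')\},\\
x_{n+1}\in Q_{n+1},\quad \|x_{n+1}-x_1\|^2\le\operatorname{dist}(x_1,Q_{n+1})^2+\vartheta_n .
\end{cases}\tag{1.3}$$
Their Theorem 3.1 gives $x_n\to P_Zx_1$. It assumes that $Z\ne\emptyset$, that the parameters of each operator are bounded away from zero, that $\sup\alpha_n<1$, $\sup\beta_n<1$ and $\delta_n,\vartheta_n\to0$, and that $e_n,e_n'\to0$. The error vectors must also be known, because they enter the sets.

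Among later results, Uba [10] handles countable families using exact resolvents, with one maximal monotone operator visited per step. Ibaraki and Saejung [11], following Kimura, allow non-vanishing errors in the projections, and Le et al. [12] allow them in the output of the resolvent. For such errors both papers obtain approximate solutions. Brito et al. [13, Theorem 4.7] obtain exact convergence of (1.1) for errors that are small relative to $r_n$, assuming strong monotonicity at the zero.

The purpose of this paper is to remove the assumption that the errors vanish, while keeping general maximal monotone operators and the exact limit $P_Zx_1$. A call of $A_i$ at step $n$, with argument $\xi\in E^*$, returns
$$y=(J+r_{n,i}A_i)^{-1}(\xi+d),\qquad \|d\|\le\rho_n .\tag{1.4}$$
This is Rockafellar's residual criterion $\operatorname{dist}(\xi,Jy+r_{n,i}A_iy)\le\rho_n$. In a Hilbert space, $d$ is the error $e_n$ of (1.1) and (1.3). Assume $\inf_nr_{n,i}>0$ for each $i$, as in [1], and let $q$ be the exponent of Definition 2.2. Our condition is
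$$\sum_{\{n:\ \rho_n^2\le\eta\, r_{n,i}\}}\frac1{(1+\rho_n)^{q}}=\infty\qquad\text{for all } i\in N\text{ and all }\eta>0 .\tag{1.5}$$
Section 3.1 proves that (1.5) is sufficient. It also treats errors in the form $x_n+e_n$ used in [1]. Section 3.2 proves that (1.5) is necessary for deterministic methods in infinite-dimensional Hilbert spaces and in $L^a[0,1]$, for positive bounds that are nondecreasing if $a<2$.

Several ideas are borrowed. The nested sets come from [5, 6] and the approximate projections from [1]. The feedback term that offsets the errors adapts Blackwell's approachability strategy [14], with a renorming as in online learning [15]. The averaging argument is of the ergodic type used in [16]. The necessity proof combines a resisting oracle in the sense of [17] with the extension argument of Debrunner and Flor [18].

## 2 Preliminaries

The space $E$ has Property (H) if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$.

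**Lemma 2.1** ([19, 20]) *Let $E$ be reflexive, smooth and strictly convex.*

1. *$J:E\to E^*$ is a homogeneous bijection. If $A$ is maximal monotone and $r>0$, then $(J+rA)^{-1}$ is single-valued and defined on all of $E^*$, and $A^{-1}0$ is closed and convex.*
2. *If $E$ is uniformly smooth, then $J$ is uniformly continuous on bounded sets. In $L^a$, $J$ is Lipschitz for $2\le a<\infty$, and Hölder of exponent $a-1$ on the unit ball for $1<a<2$.*

**Definition 2.2** Let $1<p\le2$ and $q=p/(p-1)$. We say that $E$ satisfies $(S_p)$ if it is reflexive, smooth and strictly convex, has Property (H), and admits an equivalent norm $|\cdot|$ such that $\Phi=|\cdot|^p$ is differentiable and, for some constant $c$,
$$\Phi(s+h)\le\Phi(s)+\langle h,\Phi'(s)\rangle+c|h|^p,\qquad s,h\in E.\tag{2.1}$$

Every uniformly convex and uniformly smooth space satisfies $(S_p)$ for some $p$. Indeed, by Pisier [21] it has an equivalent norm whose modulus of smoothness is $O(t^p)$ for some $p\in(1,2]$, and such a norm satisfies (2.1) by Xu [22]. For $L^a$ the usual norm works with $p=\min\{2,a\}$. If $J$ is Lipschitz, integrating $(\|\cdot\|^2)'=2J$ gives (2.1) with $p=2$.

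Put
$$\Psi(s)=(1+|s|^p)^{1/p}-1,\qquad G=\Psi':E\to E^* .$$
In a Hilbert space, $Gs=s/\sqrt{1+\|s\|^2}$.

**Lemma 2.3** *If $E$ satisfies $(S_p)$, then $G$ has bounded range and $Gs\to0$ as $s\to0$. Moreover, there is $L>0$ such that*
$$(1+\tau)\Psi\Bigl(\frac{s+\tau h}{1+\tau}\Bigr)\le\Psi(s)+\tau\langle h,Gs\rangle+L\tau^p\|h\|^p,\qquad s,h\in E,\ \tau\ge0 .$$

*Proof* We have $Gs=p^{-1}(1+|s|^p)^{-1/q}\Phi'(s)$. In the norm dual to $|\cdot|$, its length is $|s|^{p-1}(1+|s|^p)^{-1/q}\le\min\{1,|s|^{p-1}\}$.

Since $\Psi$ is convex and $\Psi(0)=0$, the left side of the inequality is at most $\Psi(s+\tau h)$. Concavity of $t\mapsto(1+t)^{1/p}$ gives
$$\Psi(s+\tau h)\le\Psi(s)+p^{-1}(1+|s|^p)^{-1/q}\bigl(\Phi(s+\tau h)-\Phi(s)\bigr).$$
Now apply (2.1) and the equivalence of the norms. □

**Lemma 2.4** *Let $E$ be reflexive and smooth. Then $\langle y-x,Jy-Jx\rangle\ge(\|y\|-\|x\|)^2$. If $x_k\to x$ and $\langle y_k-x_k,Jy_k-Jx_k\rangle\to0$, then $Jy_k\rightharpoonup Jx$. In particular, $J$ is norm-to-weak continuous.*

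*Proof* All three terms on the right of
$$\langle y-x,Jy-Jx\rangle=(\|y\|-\|x\|)^2+\bigl(\|x\|\|y\|-\langle x,Jy\rangle\bigr)+\bigl(\|x\|\|y\|-\langle y,Jx\rangle\bigr)$$
are nonnegative. Hence $\|Jy_k\|\to\|x\|$ and $\langle x_k,Jy_k\rangle\to\|x\|^2$. Every weak cluster point $f$ of $\{Jy_k\}$ therefore satisfies $\|f\|\le\|x\|$ and $\langle x,f\rangle=\|x\|^2$, so $f=Jx$. For the last assertion take $y_k=x_k$. □

The next lemma is the classical Gale–Nikaidô–Debreu lemma for functions.

**Lemma 2.5** *Let $\psi_1,\dots,\psi_l$ be continuous real functions on the simplex of probability vectors $\mu\in\mathbb R^l$, with $\sum_j\mu_j\psi_j(\mu)\ge0$ for all $\mu$. Then there is $\mu$ with $\psi_j(\mu)\ge0$ for all $j$.*

*Proof* Put $\psi_j^-=\max\{0,-\psi_j\}$ and $\Sigma=\sum_j\psi_j^-$. By Brouwer's theorem, the map $\mu_j\mapsto(\mu_j+\psi_j^-(\mu))/(1+\Sigma(\mu))$ has a fixed point. If $\Sigma>0$ there, then $\mu_j=\psi_j^-/\Sigma$, so $\sum_j\mu_j\psi_j<0$. This is a contradiction. □

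**Lemma 2.6** *Let $E$ be infinite-dimensional. There is $\kappa\ge1$ for which the following choices can be made successively for $n=0,1,2,\dots$. Given any finite set $T_n\subset E^*$, possibly depending on the earlier choices, one can choose $f_n\in E$ annihilating $T_n$, and $f_n^*\in E^*$, with*
$$\|f_n\|\le1,\qquad\|f_n^*\|\le\kappa,\qquad\langle f_j,f_k^*\rangle=\delta_{jk}\quad(j,k\le n).$$
*If $E$ has a complemented subspace isomorphic to $\ell_p$, one can also arrange that $\sum\gamma_nf_n^*$ converges for every $(\gamma_n)\in\ell_q$.*

*Proof* Let $X=\operatorname{span}\{f_0,\dots,f_{n-1}\}$. Choose finitely many unit functionals whose maximum at each $y\in X$ is at least $\|y\|/2$. Let $f_n$ be a unit vector annihilating these functionals, the set $T_n$, and $f_0^*,\dots,f_{n-1}^*$. For $y\in X$,
$$\|f_n-y\|\ge\max\{\|y\|/2,\ 1-\|y\|\}\ge1/3 .$$
The Hahn–Banach theorem now gives $f_n^*$ with $\kappa=3$.

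In the second case, take bounded linear maps $V:\ell_p\to E$ and $U:E\to\ell_p$ with $UV=I$ and $\|V\|\le1$. Choose a finitely supported unit vector $b_n\in\ell_p$, supported beyond $b_0,\dots,b_{n-1}$, such that $Vb_n$ annihilates $T_n$. This imposes only finitely many linear conditions. Let $b_n^*\in\ell_q$ be its norming functional, which has the same support. Take $f_n=Vb_n$, $f_n^*=U^*b_n^*$ and $\kappa=\|U\|$. □

## 3 Iterative algorithms and sharpness of the error condition

### 3.1 Iterative algorithms

The algorithm has two additional ingredients. For each operator, a running mean $s_{n,i}$ of the displacements $y_n-x_n$ is fed back into the next call. Also, the shrinking sets lie in $E\times\mathbb R$, where the extra coordinate stands for the unknown distance from $x_1$ to $Z$.

**Theorem 3.1** *Suppose $E$ satisfies $(S_p)$ and $A_i:E\to2^{E^*}$ is maximal monotone for each $i\in N$. Let $i_n\in N$, $0<\lambda_n\le r_{n,i_n}$ and $\rho_n,\tau_n,\delta_n\ge0$. Given $x_1\in E$, put $F(v,t)=\|v-x_1\|^2+t^2$ and generate $\{x_n\}$ by*
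$$\begin{cases}
s_{1,i}=0\ \ (i\in N),\qquad C_1=\{(v,t)\in E\times\mathbb R:\|v-x_1\|\le t\},\\
u_n=Gs_{n,i_n},\qquad z_n=J^{-1}(Jx_n-\lambda_nu_n),\\
y_n=(J+r_{n,i_n}A_{i_n})^{-1}(Jz_n+d_n),\qquad\|d_n\|\le\rho_n,\\
s_{n+1,i_n}=\dfrac{s_{n,i_n}+\tau_n(y_n-x_n)}{1+\tau_n},\qquad s_{n+1,i}=s_{n,i}\ \ (i\ne i_n),\\
C_{n+1}=\{(v,t)\in C_n:\langle v-y_n,Jz_n-Jy_n\rangle\le\rho_n(t+\|y_n-x_1\|)\},\\
Y_{n+1}=\{(v,t)\in C_{n+1}:F(v,t)\le\inf_{C_{n+1}}F+\delta_n\},\\
(x_{n+1},t_{n+1})\in Y_{n+1},\qquad n\in N.
\end{cases}\tag{3.1}$$
*Write $N_i=\{n:i_n=i,\ \tau_n>0\}$. Assume that*

- *(i) $Z\neq\emptyset$ and $\delta_n\to0$;*
- *(ii) $\sum_{n\in N_i}\tau_n=\infty$ and $\inf_{n\in N_i}\lambda_n>0$ for each $i$;*
- *(iii) $\rho_n^2/\lambda_n\to0$ and $\tau_n\lambda_n^{q/2}\to0$ along each $N_i$.*

*Then $x_n\to P_Zx_1$, whatever the errors $d_n$ are.*

*Proof* There are six steps. Put
$$g_n=(Jz_n+d_n-Jy_n)/r_{n,i_n}\in A_{i_n}y_n .$$

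*Step 1. $(v,\|v-x_1\|)\in C_n$ for all $v\in Z$ and $n\in N$, and (3.1) is well defined.*

The claim is clear for $n=1$. Monotonicity gives $\langle y_n-v,g_n\rangle\ge0$, so
$$\langle v-y_n,Jz_n-Jy_n\rangle\le\langle y_n-v,d_n\rangle\le\rho_n(\|v-x_1\|+\|y_n-x_1\|).$$
The claim follows by induction. Each $C_n$ is closed and convex, and $F$ is continuous, convex and coercive. Hence $F$ attains its infimum on $C_{n+1}$, and $Y_{n+1}\ne\emptyset$.

*Step 2. $(x_n,t_n)$ converges strongly to the minimizer $(\bar x,\bar t)$ of $F$ on $C_\infty=\bigcap_nC_n$.*

The set $C_\infty$ is non-empty and $F$ is strictly convex, so the minimizer exists and is unique. We have
$$F(x_{n+1},t_{n+1})\le F(\bar x,\bar t)+\delta_n .$$
Thus the sequence is bounded. Each weak cluster point lies in $C_\infty$ and has value at most $F(\bar x,\bar t)$, so it equals $(\bar x,\bar t)$. Therefore $x_n\rightharpoonup\bar x$ and $t_n\to\bar t$. The displayed inequality then gives $\limsup\|x_n-x_1\|\le\|\bar x-x_1\|$, and Property (H) yields $x_n\to\bar x$.

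In Steps 3–5 we fix $i$. The letter $K$ denotes constants independent of $n$. For $n\in N_i$ put
$$h_n=y_n-x_n,\qquad D_n=\frac{\langle h_n,Jy_n-Jx_n\rangle}{\lambda_n}\ge0,\qquad\beta_n=\max\{0,-\langle h_n,u_n\rangle\}.$$

*Step 3. There are numbers $\omega_n\ge0$, tending to $0$ along $N_i$, such that for all large $n\in N_i$*
$$D_n\le2\beta_n+2\omega_n,\qquad\langle h_n,u_n\rangle\le\omega_n-\beta_n .\tag{3.2}$$

By Lemma 2.4, $\|y_n\|\le\|x_n\|+\sqrt{\lambda_nD_n}$. Since $\{x_n\}$ is bounded and (ii) holds,
$$1+\|y_n\|+\|h_n\|+\|Jy_n-Jx_n\|\le K\bigl(1+\sqrt{\lambda_nD_n}\bigr)\le K\sqrt{\lambda_n(1+D_n)} .\tag{3.3}$$
The inclusion $(\bar x,\bar t)\in C_{n+1}$ gives
$$\langle y_n-\bar x,\ \lambda_nu_n+Jy_n-Jx_n\rangle\le\rho_n(\bar t+\|y_n-x_1\|).$$
Write $y_n-\bar x=h_n+(x_n-\bar x)$ and divide by $\lambda_n$. Using (3.3) and the boundedness of $G$, we obtain
$$\begin{aligned}
\langle h_n,u_n\rangle+D_n&\le\|x_n-\bar x\|\Bigl(\|u_n\|+\frac{\|Jy_n-Jx_n\|}{\lambda_n}\Bigr)+\frac{\rho_n}{\lambda_n}(\bar t+\|y_n-x_1\|)\\
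&\le\omega_n(1+D_n),
\end{aligned}$$
where $\omega_n=K(\|x_n-\bar x\|+\rho_n/\sqrt{\lambda_n})\to0$.

Once $\omega_n\le\frac12$, this implies $\langle h_n,u_n\rangle+D_n/2\le\omega_n$. The first inequality of (3.2) follows. The second follows too if $\langle h_n,u_n\rangle>0$, since then $\beta_n=0$. Otherwise it holds because $\langle h_n,u_n\rangle=-\beta_n$.

*Step 4. Weighted means of $y_n$ converge to $\bar x$.*

Put $s_n=s_{n,i}$, $\pi_0=1$ and $\pi_n=\prod_{k\le n,\,k\in N_i}(1+\tau_k)$. For a scalar or vector sequence $b=(b_k)_{k\in N_i}$, define
$$M_n[b]=\frac1{\pi_n}\sum_{k\le n,\ k\in N_i}\tau_k\pi_{k-1}b_k .$$
By (ii), $\pi_n\to\infty$, and $M_n[1]=1-1/\pi_n$. Hence $M_n$ preserves limits along $N_i$, and finitely many terms do not affect its limit. The recursion in (3.1) gives $s_{n+1}=M_n[h]$.

Since $q(p-1)=p\le2$, (3.3) and (iii) imply
$$L\tau_n^{p-1}\|h_n\|^p\le\omega_n'(1+D_n),\qquad\omega_n'=K(\tau_n\lambda_n^{q/2})^{p-1}\to0 .$$
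For large $n\in N_i$ we have $\omega_n'\le\frac14$, and $1+D_n\le2+2\beta_n$ by (3.2). Lemma 2.3 and (3.2) then give
$$(1+\tau_n)\Psi(s_{n+1})+\tfrac12\tau_n\beta_n\le\Psi(s_n)+\tau_n\omega_n'',\tag{3.4}$$
with $\omega_n''=\omega_n+2\omega_n'$. After enlarging finitely many $\omega''_n$, (3.4) holds for all $n\in N_i$.

Multiply (3.4) by $\pi_{n-1}$ and sum. Steps outside $N_i$ change neither $s_n$ nor $\pi_n$, so the sum telescopes to
$$\Psi(s_{n+1})+\tfrac12M_n[\beta]\le M_n[\omega'']\to0 .$$
Thus $s_n\to0$, and $u_n=Gs_n\to0$ along $N_i$. Together with (3.2), this gives
$$M_n[\beta]\to0,\qquad M_n[D]\to0,\qquad M_n[y]=s_{n+1}+M_n[x]\to\bar x .\tag{3.5}$$

*Step 5. $0\in A_i\bar x$.*

Fix $v\in E$ and $w\in A_iv$, and put $c_n=|\langle x_n-v,Jx_n-Jy_n\rangle|/\lambda_n$. We first show that $M_n[c]\to0$. By (3.3),
$$c_n\le K\bigl(\lambda_n^{-1}+\sqrt{D_n/\lambda_n}\bigr).\tag{3.6}$$
Let $\theta>0$. We claim that, for some $k$,
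$$c_n\le\theta+kD_n\qquad\text{for all } n\in N_i\text{ with }n\ge k.$$
Otherwise there are $n_k\in N_i$ with $n_k\ge k$ and $c_{n_k}>\theta+kD_{n_k}$. By (3.6) and (ii), $kD_{n_k}\le K(1+D_{n_k})$, so $D_{n_k}\to0$. Since $c_{n_k}>\theta$, (3.6) forces $\{\lambda_{n_k}\}$ to be bounded. Hence $\lambda_{n_k}D_{n_k}\to0$, and Lemma 2.4 gives $Jx_{n_k}-Jy_{n_k}\rightharpoonup0$. As $x_{n_k}\to\bar x$ and $\inf_k\lambda_{n_k}>0$, we get $c_{n_k}\to0$, a contradiction.

The claim and (3.5) give $\limsup M_n[c]\le\theta$. Since $\theta$ is arbitrary, $M_n[c]\to0$.

For $n\in N_i$, monotonicity gives $\langle y_n-v,w\rangle\le\langle y_n-v,g_n\rangle=(\lambda_n/r_{n,i})\Gamma_n$, where
$$\Gamma_n=-\langle h_n,u_n\rangle-D_n-\langle x_n-v,u_n\rangle+\frac{\langle x_n-v,Jx_n-Jy_n\rangle}{\lambda_n}+\frac{\langle y_n-v,d_n\rangle}{\lambda_n}.$$
Since $0<\lambda_n/r_{n,i}\le1$, every nonnegative upper bound for $\Gamma_n$ also bounds $\langle y_n-v,w\rangle$. By (3.3),
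$$\langle y_n-v,w\rangle\le\beta_n+K\|u_n\|+c_n+K\frac{\rho_n}{\sqrt{\lambda_n}}(1+D_n).$$
Apply $M_n$. The right side tends to $0$, and the left side tends to $\langle\bar x-v,w\rangle$. Thus $\langle\bar x-v,0-w\rangle\ge0$ for every $(v,w)$ in the graph of $A_i$. Maximality gives $0\in A_i\bar x$.

*Step 6. $\bar x=P_Zx_1$.*

By Step 5, $\bar x\in Z$. Let $v=P_Zx_1$. Since $\bar t\ge\|\bar x-x_1\|$, Step 1 gives
$$2\|\bar x-x_1\|^2\le F(\bar x,\bar t)\le F(v,\|v-x_1\|)=2\|v-x_1\|^2 .$$
Hence $\bar x=v$. □

**Corollary 3.2** *Suppose $E$ satisfies $(S_p)$, (i) holds, $\inf_nr_{n,i}>0$ for each $i$, and (1.5) holds. Let $\{j_k\}$ take every value in $N$ infinitely often. Run (3.1) in stages $k=1,2,\dots$. During stage $k$, put*
$$i_n=j_k,\qquad\lambda_n=\min\{r_{n,j_k},\max\{1,k\rho_n^2\}\},\qquad
\tau_n=\begin{cases}k^{-1}\lambda_n^{-q/2},&k\rho_n^2\le r_{n,j_k},\\0,&\text{otherwise.}\end{cases}$$
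*End the stage as soon as its numbers $\tau_n$ sum to at least $1$. Then $x_n\to P_Zx_1$.*

*Proof* At a step of stage $k$ with $\tau_n>0$, we have $k\rho_n^2\le\lambda_n\le k(1+\rho_n)^2$. Hence $\tau_n\ge k^{-1-q/2}(1+\rho_n)^{-q}$, and (1.5) with $\eta=1/k$ shows that the stage ends. At the same steps,
$$\lambda_n\ge\min\{1,\inf_mr_{m,j_k}\},\qquad\rho_n^2/\lambda_n\le1/k,\qquad\tau_n\lambda_n^{q/2}=1/k .$$
So (ii) and (iii) hold. □

**Remark 3.3** Given $\inf_nr_{n,i}>0$, condition (1.5) holds in each of the following cases:

- $\liminf\rho_n=0$;
- $\{\rho_n\}$ is bounded and $\sup_nr_{n,i}=\infty$ for each $i$;
- $\rho_n=O(n^{1/q})$ and $\rho_n^2/r_{n,i}\to0$ for each $i$.

The next result treats errors in the form used in (1.3).

**Corollary 3.4** *Let $E$ be uniformly convex and uniformly smooth. Assume (i), and $\inf_nr_{n,i}>0$ for each $i$. Suppose that step $n$ returns*
$$y_n=(J+r_{n,i_n}A_{i_n})^{-1}J(z_n+e_n),\qquad\|e_n\|\le\varepsilon_n,$$
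*where only $\varepsilon_n$ is known. In each of the following cases, $i_n,\lambda_n,\tau_n,\rho_n$ can be chosen so that (3.1) gives $x_n\to P_Zx_1$.*

- *(a) $\liminf\varepsilon_n=0$.*
- *(b) $J$ is Lipschitz, and (1.5) holds with $q=2$ and with $\varepsilon_n$ in place of $\rho_n$.*
- *(c) $J$ is Hölder of exponent $\theta\in(\frac12,1]$ on the unit ball, as in $L^a$ for $\frac32<a<\infty$; $\{\varepsilon_n\}$ is bounded; and $\sup_nr_{n,i}=\infty$ for each $i$.*

*Proof* Here $d_n=J(z_n+e_n)-Jz_n$. In case (b), take $\rho_n=\Lambda\varepsilon_n$, where $\Lambda$ is a Lipschitz constant of $J$. This factor does not affect (1.5), so Corollary 3.2 applies.

In the other cases take $\rho_n=\sup_{\|e\|\le\varepsilon_n}\|J(z_n+e)-Jz_n\|$. Steps 1 and 2 use only (i). Thus $\{x_n\}$ is bounded and $\|z_n\|\le K(1+\lambda_n)$. We select successive finite groups of steps and put $i_n=j_k$ in the $k$th group. At all other steps, put $i_n=1$, $\lambda_n=r_{n,1}$ and $\tau_n=0$.

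In case (a), the $k$th group consists of $k$ steps with $\varepsilon_n\le1/k$. There we put $\lambda_n=\min\{1,r_{n,j_k}\}$ and $\tau_n=1/k$. By Lemma 2.1, $\rho_n\to0$ along the selected steps.

In case (c), the $k$th group consists of $\lceil k^q\rceil$ steps with $r_{n,j_k}\ge k$. There we put $\lambda_n=k$ and $\tau_n=k^{-q}$. Homogeneity of $J$ gives
$$\rho_n\le K(\|z_n\|+\varepsilon_n)^{1-\theta}\varepsilon_n^\theta\le Kk^{1-\theta},$$
so $\rho_n^2/\lambda_n\le Kk^{1-2\theta}\to0$.

In both cases (ii) and (iii) hold. □

**Remark 3.5** Corollary 3.4(a) already covers all the spaces, operators, resolvent parameters and errors admitted in [1, Theorem 3.1], and the limit is the same. Beyond that theorem, the errors need not tend to zero or be bounded, and the error vectors need not be known. Only one resolvent is called per step, and Theorem 3.1 uses a weaker geometric assumption. For exact computations, these last two features have precedents in [10] and [6].

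**Remark 3.6** Algorithm (1.3) itself does not tolerate constant errors, however large the resolvent parameters are. Take $E=\mathbb R$, and let every operator be the normal cone of $(-\infty,0]$. Let $\alpha_n=\beta_n=0$, $x_1=\rho>0$ and $e_n=e_n'=-\rho$. Then $y_n=z_n=0$, $C_n=Q_n=\mathbb R$ and $x_n=w_n=\rho$ form an admissible run, although $\rho\notin Z$.

### 3.2 Sharpness of the error condition

By a *method* we mean any deterministic rule of the following kind. At step $n$ it calls each $A_i$ at most once, as in (1.4), choosing the argument from the information received so far. It then outputs $x_{n+1}$. It may know all the numbers $r_{n,i}$ and $\rho_n$ in advance, and it may even be told each error $d$ after the call. No continuity or computability is required.

We first consider one operator, with parameters $r_n$. By adding dummy calls, we may assume that there is exactly one call per step, with argument $\xi_n$.

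**Theorem 3.7** *Let $E$ be infinite-dimensional, reflexive, smooth and strictly convex. Let $\inf r_n>0$ and $\rho_n>0$ for all $n$. Assume one of the following.*

- *(a) $\{\rho_n\}$ is nondecreasing and $\inf\rho_n^2/r_n>0$.*
- *(b) $E$ has a complemented subspace isomorphic to $\ell_p$, where $1<p\le2$; either $J$ is Lipschitz or $\{\rho_n\}$ is nondecreasing; and, with $q=p/(p-1)$, $\sum_{\{n:\,\rho_n^2\le\eta r_n\}}(1+\rho_n)^{-q}<\infty$ for some $\eta>0$.*

*Then for every method there are maximal monotone operators $A^+$ and $A^-$, with non-empty disjoint zero sets, and errors with $\|d_n\|\le\rho_n$, such that the method receives the same answers and errors for both operators. In particular, for at least one of them its output does not converge weakly to a zero.*

*Proof* There are four steps. We call $\langle y-y',g-g'\rangle$ the *product* of the pairs $(y,g)$ and $(y',g')$. Two pairs are *related* if their product is nonnegative.

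*Step 1. Choice of constants.*

In case (a), choose $0<\eta<\inf\rho_n^2/r_n$. Put $S=\{n:\rho_n^2\le\eta r_n\}$, which is empty in case (a). Outside $S$ we have $\rho_n^2>\eta\inf_m r_m$, and only finitely many $n\in S$ have $\rho_n\le1$. Hence $\inf\rho_n>0$, and $\sum_{n\in S}\rho_n^{-q}<\infty$ in case (b).

Take $\kappa$ from Lemma 2.6, using its second part in case (b). Put $\Lambda=1$ if $\{\rho_n\}$ is nondecreasing. Otherwise let $\Lambda\ge1$ be a Lipschitz constant of $J$. Define
$$\bar\rho_n=\frac{\rho_n}\kappa,\qquad\alpha_n=\frac{\bar\rho_n}{4\Lambda},\qquad\nu_n=\frac{\bar\rho_n}{4r_n},\qquad\nu_0=0 .$$
Choose $\varepsilon>0$ with $8\varepsilon\le\inf\bar\rho_n$ and $64\Lambda\kappa^2\varepsilon^2\le\eta$. Let $\gamma_n=4\varepsilon^2/\alpha_n$ for $n\in S$, and $\gamma_n=0$ otherwise. Thus $\gamma_n\equiv0$ in case (a), and $(\gamma_n)\in\ell_q$ in case (b). For $n\notin S$ we have $\alpha_n\nu_n=\rho_n^2/(16\Lambda\kappa^2r_n)\ge4\varepsilon^2$. Therefore
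$$\alpha_n(\nu_n+\gamma_n)\ge4\varepsilon^2\qquad\text{for all }n\in N.\tag{3.7}$$

*Step 2. Auxiliary pairs and the induction hypothesis.*

Choose $f_0,f_0^*$ by Lemma 2.6. The vectors $f_n,f_n^*$ will be chosen at step $n$. For $\sigma=\pm1$, put
$$w_n^\sigma=-\sigma\varepsilon f_0^*-\sum_{k=1}^n\gamma_kf_k^* .$$
Let $H_n$ consist of the following pairs, for both signs $\sigma$:
$$\text{first kind: }(2\sigma\varepsilon f_0,\ \nu_kf_k^*),\ \ 0\le k\le n;\qquad\text{second kind: }(\sigma\varepsilon f_0,\ w_n^\sigma).$$
By biorthogonality, the products within $H_n$ are:

- $0$ for two pairs of the first kind;
- $\varepsilon^2$ for pairs of different kinds and the same sign;
- $-3\varepsilon^2$ for pairs of different kinds and opposite signs;
- $-4\varepsilon^2$ for the two pairs of the second kind.

We take $d_n=\bar\rho_nf_n^*$, so that $\|d_n\|\le\rho_n$. We shall construct pairs $(y_n,g_n)$ with the following properties.

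1. $y_n\in\operatorname{span}\{f_0,\dots,f_n\}$ and $Jy_n+r_ng_n=\xi_n+d_n$.
2. $(y_n,g_n)$ is related to every earlier $(y_k,g_k)$ and to every member of $H_n$.
3. If $\{\rho_n\}$ is nondecreasing, then $\|y_n\|\le\bar\rho_n/2$.

For $l>k$, the functional $f_l^*$ vanishes at $y_k$ and at $f_0$. So properties 1 and 2 imply that $(y_k,g_k)$ is related to every member of $H_n$ for all $n\ge k$.

*Step 3. Construction of the $n$th answer.*

The earlier answers and errors determine $\xi_n$. Let $T_n$ consist of $\xi_n,g_1,\dots,g_{n-1}$. If $\{\rho_n\}$ is not nondecreasing, add to $T_n$ a finite $\bar\rho_n/4$-net of the compact set
$$J\bigl(\operatorname{conv}\{\pm2\varepsilon f_0,y_1,\dots,y_{n-1}\}\bigr).$$
Choose $f_n,f_n^*$ by Lemma 2.6.

List the members of $H_n$ and the pairs $(y_k,g_k)$, $k<n$, as $(v_j,v_j^*)$, $1\le j\le l$. For a probability vector $\mu$, let $(\bar v,\bar v^*)=\sum_j\mu_j(v_j,v_j^*)$. Let $m'$ be the mass that $\mu$ gives to $H_n$, and let $m\le m'$ be the mass it gives to the two pairs of the second kind. Put
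$$y(\mu)=\bar v+m'\alpha_nf_n,\qquad g(\mu)=\frac{\xi_n+d_n-Jy(\mu)}{r_n}.$$

We claim that $\langle f_n,Jy(\mu)\rangle\le\bar\rho_n/2$. If $\{\rho_n\}$ is nondecreasing, this follows from property 3 at the earlier steps, which gives
$$\|y(\mu)\|\le(1-m')\bar\rho_n/2+m'(2\varepsilon+\alpha_n)\le\bar\rho_n/2 .\tag{3.8}$$
Otherwise the net gives $\langle f_n,J\bar v\rangle\le\bar\rho_n/4$, while $\|Jy(\mu)-J\bar v\|\le\Lambda\alpha_n=\bar\rho_n/4$. This proves the claim.

Since $\langle f_n,\xi_n+d_n\rangle=\bar\rho_n$, it follows that $\langle f_n,g(\mu)\rangle\ge2\nu_n$. The choice of $f_n$ also gives $\langle f_n,\bar v^*\rangle\le\nu_n-m\gamma_n$. By (3.7),
$$\langle y(\mu)-\bar v,\ g(\mu)-\bar v^*\rangle\ge m'\alpha_n(\nu_n+m\gamma_n)\ge4\varepsilon^2mm' .\tag{3.9}$$

The functions $\psi_j(\mu)=\langle y(\mu)-v_j,\ g(\mu)-v_j^*\rangle$ are continuous by Lemma 2.4. Expanding gives
$$\sum_j\mu_j\psi_j(\mu)=\langle y(\mu)-\bar v,\ g(\mu)-\bar v^*\rangle+\sum_{j<k}\mu_j\mu_k\langle v_j-v_k,\ v_j^*-v_k^*\rangle .$$
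By Step 2, a product in the last sum can be negative only if both pairs lie in $H_n$ and at least one is of the second kind. Such a product is at least $-4\varepsilon^2$, and the total weight of such terms is at most $mm'$. Hence (3.9) gives $\sum_j\mu_j\psi_j(\mu)\ge0$ for every $\mu$.

Lemma 2.5 provides $\mu$ with all $\psi_j(\mu)\ge0$. Set $(y_n,g_n)=(y(\mu),g(\mu))$. Properties 1 and 2 hold by construction, and property 3 is (3.8).

*Step 4. Construction of the two operators.*

By Lemma 2.6, the limit $w^\sigma=\lim_n w_n^\sigma$ exists. It agrees with $w_n^\sigma$ on $\operatorname{span}\{f_0,\dots,f_n\}$. By Step 2, for each fixed sign $\sigma$ the set
$$\{(y_n,g_n):n\ge1\}\cup\{(2\sigma\varepsilon f_0,\nu_kf_k^*):k\ge0\}\cup\{(\sigma\varepsilon f_0,w^\sigma)\}$$
is monotone. Let $A^\sigma$ be a maximal monotone extension, given by Zorn's lemma. Then $y_n=(J+r_nA^\sigma)^{-1}(\xi_n+d_n)$ for both signs, so the two runs coincide. Since $\nu_0=0$, the point $2\sigma\varepsilon f_0$ is a zero of $A^\sigma$.

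Let $z$ be any zero of $A^\sigma$. Comparing $(z,0)$ with the pairs of the first kind gives $\langle z,f_k^*\rangle\le0$ for $k\ge1$. Comparing it with $(\sigma\varepsilon f_0,w^\sigma)$ gives
$$0\le\sigma\varepsilon\langle z,f_0^*\rangle-\varepsilon^2+\sum_{k\ge1}\gamma_k\langle z,f_k^*\rangle .$$
Thus $\sigma\langle z,f_0^*\rangle\ge\varepsilon$, and the two zero sets are disjoint. □

**Corollary 3.8** *Let $E$ be an infinite-dimensional Hilbert space, with $q=2$, or let $E=L^a[0,1]$, $1<a<\infty$, with $q=\max\{2,a/(a-1)\}$. Suppose $\inf_nr_{n,i}>0$ for each $i$ and $\rho_n>0$ for all $n$. If $a<2$, suppose also that $\{\rho_n\}$ is nondecreasing. The following are equivalent.*

1. *Condition (1.5) holds.*
2. *With suitable parameters, (3.1) converges strongly to $P_Zx_1$ for every family with $Z\ne\emptyset$ and all errors allowed by (1.4).*
3. *Some method converges weakly to a point of $Z$ for every such family and all such errors.*

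*Proof* Corollary 3.2 shows that 1 implies 2. Choosing the exact minimizer of $F$ in (3.1) shows that 2 implies 3.

Suppose (1.5) fails for the index $i$. Let all other operators be zero and be evaluated exactly, so that only $A_i$ is unknown. A Hilbert space of infinite dimension contains a complemented copy of $\ell_2$, and $L^a[0,1]$ contains complemented copies of both $\ell_2$ and $\ell_a$ [23]. By Lemma 2.1, Theorem 3.7(b) applies to $A_i$. Hence 3 fails. □

**Corollary 3.9** *Let $E$ be any infinite-dimensional uniformly convex and uniformly smooth space. Let $\rho_n\equiv\rho>0$ and $\inf_nr_{n,i}>0$ for each $i$. Then statements 2 and 3 of Corollary 3.8 are each equivalent to $\sup_nr_{n,i}=\infty$ for all $i$.*

*Proof* Sufficiency follows from Corollary 3.2 and Remark 3.3. Necessity follows from Theorem 3.7(a), with the same reduction to one operator. □

**Remark 3.10** In an infinite-dimensional Hilbert space, take $\rho_n=n^\alpha$ and $r_{n,i}=n^\beta$ with $\alpha,\beta\ge0$. A method that always converges to a common zero exists if and only if
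$$\beta>2\alpha\qquad\text{and}\qquad\alpha\le\tfrac12 .$$
So errors of size $\sqrt n$ can be overcome, whereas for $\alpha>\frac12$ no growth of the parameters is enough. In particular, the condition $\rho_n/r_{n,i}\to0$ is not sufficient.

**Remark 3.11** Necessity of (1.5) is not claimed outside the cases above. The errors considered here perturb the resolvent inclusion or its argument. Non-vanishing errors added to the output of the resolvent form a different model, which is not treated.

## 4 Applications

In this section $E$ satisfies $(S_p)$, $\delta_n\to0$, $\inf_nr_{n,i}>0$ for each $i$, and (1.5) holds. The parameters are those of Corollary 3.2, and $r_n=r_{n,i_n}$. In particular, one fixed tolerance $\rho_n\equiv\rho$ may be used for all subproblems when $\sup_nr_{n,i}=\infty$ for each $i$.

### 4.1 Application to convex minimization problems

**Theorem 4.1** *Let $f_i:E\to(-\infty,+\infty]$, $i\in N$, be proper, convex and lower semicontinuous, with $Z=\bigcap_i\operatorname{argmin}f_i\ne\emptyset$. In (3.1), let $y_n$ be any point having a subgradient $g_n\in\partial f_{i_n}(y_n)$ such that*
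$$\|r_ng_n+Jy_n-Jz_n\|\le\rho_n .$$
*Then $x_n\to P_Zx_1$.*

*Proof* Each $\partial f_i$ is maximal monotone [24], and its zeros are the minimizers of $f_i$. Put $d_n=r_ng_n+Jy_n-Jz_n$ and apply Corollary 3.2. □

### 4.2 Application to variational inequalities

Let $K_i\subset E$ be non-empty, closed and convex, and let $T_i:K_i\to E^*$ be monotone and hemicontinuous. Write
$$\mathrm{VI}(K_i,T_i)=\{u\in K_i:\langle v-u,T_iu\rangle\ge0\text{ for all }v\in K_i\}.$$
Let $N_{K_i}$ be the normal cone of $K_i$. By [19], $A_i=T_i+N_{K_i}$ is maximal monotone and $A_i^{-1}0=\mathrm{VI}(K_i,T_i)$.

**Theorem 4.2** *Suppose $Z=\bigcap_i\mathrm{VI}(K_i,T_i)\ne\emptyset$. In (3.1), let $y_n\in K_{i_n}$ be any point such that*
$$\langle v-y_n,\ r_nT_{i_n}y_n+Jy_n-Jz_n\rangle\ge-\rho_n\|v-y_n\|\qquad\text{for all }v\in K_{i_n}.$$
*Then $x_n\to P_Zx_1$.*

*Proof* Put $\zeta_n=r_nT_{i_n}y_n+Jy_n-Jz_n$. The point $y_n$ minimizes the continuous convex function $v\mapsto\langle v,\zeta_n\rangle+\rho_n\|v-y_n\|$ over $K_{i_n}$. The subdifferential sum rule gives $d_n\in\zeta_n+N_{K_{i_n}}(y_n)$ with $\|d_n\|\le\rho_n$. Hence $Jz_n+d_n\in Jy_n+r_nA_{i_n}y_n$, and Corollary 3.2 applies. □
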